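# Locally Farkas-Minkowski Systems in Hilbert Space: A Trichotomy for Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *locally Farkas-Minkowski* (LFM) property is the weakest constraint qualification for a linear inequality system, and it implies no error bound. This paper determines what it implies, in a real Hilbert space, for cyclic projections and for the relaxation method on systems with bounded gradients. The answer depends on the solution set $F$. If $F$ has a relative interior point, the LFM property forces linear convergence from every starting point. If $F$ has no such point but its affine hull is closed, it forces norm convergence and no rate. If the affine hull is not closed, norm convergence can fail. The negative statements hold for every $F$ of the corresponding kind, with suitable Farkas-Minkowski systems. When $F$ lies in a closed hyperplane, they also hold for alternating projections between two sets. Without any qualification, a set of minimizers forces norm convergence of the proximal point method if, and only if, its affine hull has finite codimension.

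**Key Words:** locally Farkas-Minkowski systems, strong CHIP, relaxation method, alternating projections, Fejér monotone sequences.

**AMS subject classification:** 90C34, 90C25, 47J25.

## 1 Introduction

Let $\sigma=\{\langle a_t,x\rangle\ge b_t,\ t\in T\}$ be a consistent system of linear inequalities in a real Hilbert space $H$, with arbitrary index set $T$ and solution set $F$. For $H=\mathbb R^n$, Puente and Vera de Serio (1999) introduced the locally Farkas-Minkowski (LFM) systems, a class containing the Farkas-Minkowski (FM) ones. They showed that these systems resemble finite systems in their optimality conditions and in the description of the affine hull and the relative interior of $F$. They also studied unions of systems. For a finite union of systems, each consisting of all the inequalities valid on a closed convex set, the LFM property is the strong conical hull intersection property (strong CHIP) of Deutsch, Li and Ward (1997).

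Finite systems have another basic property: successive projections solve them at a linear rate (Agmon (1954); see also Motzkin and Schoenberg (1954)). For general convex constraints in Hilbert space, projection methods converge weakly (Bregman (1965)), and Hundal (2004) showed that they need not converge in norm. The usual positive results assume interior points (Gubin, Polyak and Raik (1967)) or a metric regularity condition. Bounded regularity gives norm convergence, and bounded linear regularity, which is an error bound, gives a linear rate (Bauschke and Borwein (1996), Deutsch and Hundal (2008)). Error bounds remain the standing hypothesis in recent work such as Guigues, Behling and Henarejos (2026). The strong CHIP is strictly weaker (Bauschke, Borwein and Tseng (2000)).

In this paper we find what the LFM property alone guarantees. We treat cyclic projections, and the relaxation method for systems with $\sup_t\|a_t\|<\infty$. There are three cases.

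- **I.** If $F$ has an interior point relative to its closed affine hull, the methods converge linearly on every LFM system, from every starting point. The ratio may depend on the limit.
- **II.** If $F$ has no such point but its affine hull is closed, they converge in norm on every LFM system. Given any rate, the relaxation method is slower on some FM system with solution set $F$.
- **III.** If the affine hull of $F$ is not closed, the relaxation method fails to converge in norm on some FM system with solution set $F$.

When $F$ lies in a closed hyperplane, the examples in II and III can be taken to be alternating projections between that hyperplane and one closed convex set. Thus Hundal's phenomenon is compatible with the FM property, and it occurs with every prescribed solution set of the third kind in a hyperplane. The positive statements do not follow from the regularity theory, since bounded regularity can fail even in case I.

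Several ideas come from earlier work. Rockafellar (2021) and Bauschke, Krishan Lal and Wang (2023) showed that proximal and Fejér monotone sequences approach their limits along normal directions. Rockafellar used this to weaken the conditions for linear convergence. In $\mathbb R^n$, where only case I occurs, our rate follows from that observation by compactness, so the contribution here concerns infinite dimension. Lemma 3.2 adapts the classical proof that weakly convergent monotone sequences converge in norm when the ordering cone is normal (Schaefer (1971), Chapter V). Our divergent example uses slow rotation through an orthonormal sequence, as Hundal (2004) does. Building a convex function from a prescribed trajectory is in the spirit of Durand-Cartagena and Lemenant (2019).

Section 2 fixes the notation and describes the methods. Section 3 proves the convergence statements. Section 4 shows that they are sharp and gives a class of problems in which the LFM property is also necessary. Section 5 applies the results to convex minimization.

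## 2 Preliminaries and Notation

We write $B$ for the closed unit ball of $H$, $P_C$ for the projection onto a closed convex set $C$, and $\rightharpoonup$ for weak convergence. The operations $\operatorname{cone}$ and $\operatorname{span}$ involve finite combinations only. For standard facts we refer to Bauschke and Combettes (2017).

An inequality $\langle a,x\rangle\ge b$, also written $(a;b)$, is a *consequence* of $\sigma$ if it holds on $F$. The system is FM if every consequence belongs to $\operatorname{cone}\{(a_t;b_t),\ t\in T;\ (0;-1)\}$. For $\bar x\in F$, put

$$A(\bar x)=\operatorname{cone}\{a_t:\langle a_t,\bar x\rangle=b_t\},\qquad D(F,\bar x)^o=\{a:\langle a,f-\bar x\rangle\ge0\ \text{ for all } f\in F\}.$$

The system is *LFM at* $\bar x$ if these two cones coincide, and *LFM* if they coincide at every point of $F$. Every FM system is LFM. Indeed, a representation of $(a;\langle a,\bar x\rangle)$, evaluated at $\bar x$, can involve only active inequalities (Puente and Vera de Serio (1999), Theorem 3.2).

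The *residual* of $\sigma$ is

$$r(x)=\sup\big(\{0\}\cup\{b_t-\langle a_t,x\rangle:t\in T\}\big).$$

It is convex and weakly lower semicontinuous, and it vanishes exactly on $F$. Writing $a\in A(\bar x)$ as a combination of active gradients, we find $M_a>0$ such that

$$\langle a,\bar x-x\rangle\le M_a\,r(x)\quad\text{for all }x\in H.\tag{2.1}$$

Throughout, $L=\operatorname{span}(F-F)$, so that the affine hull of $F$ is a translate of $L$. By $\operatorname{ri}F$ we mean the interior of $F$ relative to its closed affine hull. If $\operatorname{ri}F\neq\emptyset$, then $L$ is closed.

**Definition 2.1.** A non-empty closed convex set $F$ is of *type I* if $\operatorname{ri}F\ne\emptyset$, of *type II* if $\operatorname{ri}F=\emptyset$ and $L$ is closed, and of *type III* if $L$ is not closed.

Finite dimensional sets and closed affine subspaces are of type I. The positive cone of $\ell^2$ is of type II. The set $\{x:0\le x\le1\}$ in $L^2[0,1]$ is of type III.

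When $0\in F$ we shall use the sets

$$F_1=F\cap B,\qquad G=F_1-F_1 .$$

The set $G$ is convex, symmetric and weakly compact, and $L=\bigcup_n nG$.

We consider two methods.

*The relaxation method.* Suppose that $\sigma$ has *bounded gradients*, that is, $\|a_t\|\le M$ for all $t$ and some $M>0$. Fix $\theta,\alpha\in(0,1]$. If $x_k\in F$, put $x_{k+1}=x_k$. Otherwise choose $t$ with $b_t-\langle a_t,x_k\rangle\ge\theta r(x_k)$, choose $\lambda_k\in[\alpha,2-\alpha]$, and put

$$x_{k+1}=x_k+\lambda_k\,\frac{b_t-\langle a_t,x_k\rangle}{\|a_t\|^2}\,a_t .$$

The sequence is called *pure* if $\theta=1$ and every $\lambda_k=1$.

*Cyclic projections.* Let $C_1,\dots,C_m$ be closed convex sets with intersection $F\ne\emptyset$, and put $x_{k+1}=P_{C_m}\cdots P_{C_1}x_k$. The associated system $\sigma(C_1,\dots,C_m)$ consists of all the inequalities with $\|a\|=1$ that hold on some $C_i$. For this system,

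$$r(x)=\max_i d(x,C_i),\qquad A(\bar x)=\sum_iD(C_i,\bar x)^o ,$$

so it is LFM exactly when the sets have the strong CHIP.

A sequence is *Fejér monotone* with respect to $F$ if $\|x_k-f\|$ is non-increasing for every $f\in F$. The next lemma is standard.

**Lemma 2.1.** *(i) For each of the two methods there is $\gamma>0$ such that*

$$\|x_{k+1}-f\|^2\le\|x_k-f\|^2-\gamma\,r(x_k)^2\quad\text{for all }f\in F,\ k\ge0.\tag{2.2}$$

*In particular, $(x_k)$ is Fejér monotone and $r(x_k)\to0$.*

*(ii) A Fejér monotone sequence with $r(x_k)\to0$ converges weakly to a point of $F$.*

*Proof.* (i) For the relaxation method, expanding the square gives (2.2) with $\gamma=\alpha\theta^2/M^2$. For cyclic projections, let $y_0=x_k$ and $y_i=P_{C_i}y_{i-1}$. The squared distance to $f$ decreases by at least $\sum_i\|y_i-y_{i-1}\|^2$, while $r(x_k)\le\sum_i\|y_i-y_{i-1}\|$. So $\gamma=1/m$ works.

(ii) All weak cluster points lie in $F$, by lower semicontinuity of $r$. A Fejér monotone sequence with this property converges weakly (Bauschke and Combettes (2017), Theorem 5.5). □

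## 3 Convergence for LFM Systems

We treat separately the components of a sequence across and along the affine hull of $F$. The LFM property at a single point controls the first one.

**Lemma 3.1.** *If $\sigma$ is LFM at some $z\in F$, there is $\kappa>0$ such that*

$$\|P_{L^\perp}(x-f)\|\le\kappa\,r(x)\quad\text{for all }x\in H,\ f\in F .$$

*Proof.* The left side does not depend on $f\in F$, so take $f=z$. We have $L^\perp\subset D(F,z)^o=A(z)$. Applying (2.1) to $\pm a$, for each $a\in L^\perp$, shows that the set

$$\{P_{L^\perp}(x-z)/r(x):\ 0<r(x)<\infty\}$$

is weakly bounded. By the uniform boundedness principle it is bounded. The cases $r(x)=0$ and $r(x)=\infty$ are trivial. □

The second component needs no qualification. The following lemma extends the classical fact that Fejér monotone sequences converge in norm when $F$ has interior points.

**Lemma 3.2.** *If $L$ is closed and $(x_k)$ is Fejér monotone with respect to $F$, then $(P_Lx_k)$ converges in norm.*

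*Proof.* Translate so that $0\in F$. By Baire's theorem, $G\supset\rho(B\cap L)$ for some $\rho>0$. Let $h(y)=\sup_{f\in F_1}\langle y,f\rangle$. This function is sublinear, $h(y)\le\|y\|$, and

$$\rho\|y\|\le h(y)+h(-y)\quad\text{for }y\in L.\tag{3.1}$$

Put $y_k=P_Lx_k$ and $\varepsilon_k=\frac12(\|x_k\|^2-\lim_j\|x_j\|^2)$, so that $\varepsilon_k\downarrow0$. For $l\ge k$ and $f\in F$, the inequality $\|x_l-f\|\le\|x_k-f\|$ reads $2\langle x_k-x_l,f\rangle\le\|x_k\|^2-\|x_l\|^2$. Since $F\subset L$, it follows that

$$h(y_k-y_l)\le\varepsilon_k\quad\text{for }l\ge k.\tag{3.2}$$

Both $\|x_k\|$ and $\|x_k-f\|$ converge, so $\langle y_k,f\rangle$ converges for each $f\in F$. Hence the bounded sequence $(y_k)$ has a weak limit $y\in L$. By (3.2), $h(y_l-y)\le\varepsilon_l$ for every $l$.

Fix $k\ge1$. Mazur's lemma gives a convex combination $w$ of finitely many points $y_k,\dots,y_n$ with $\|w-y\|\le1/k$. For $l\ge n$, (3.2) yields $h(w-y_l)\le\varepsilon_k$, and so $h(y-y_l)\le\varepsilon_k+1/k$. By (3.1),

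$$\rho\|y_l-y\|\le2\varepsilon_k+1/k\quad\text{for all }l\ge n .$$

Thus $y_l\to y$. □

For sets of type I, an error bound holds on the region through which a Fejér monotone sequence must approach its limit.

**Lemma 3.3.** *Let $\operatorname{ri}F\neq\emptyset$ and let $\sigma$ be LFM at $\bar x$. Put*

$$\Omega=\{x:\|\bar x-f\|\le\|x-f\|\ \text{ for all }f\in F\}.$$

*There are $\delta,\mu>0$ such that $\|x-\bar x\|\le\mu\,r(x)$ for all $x\in\Omega\cap(\bar x+\delta B)$.*

*Proof.* Otherwise there are $y_j\in\Omega\setminus\{\bar x\}$ with $y_j\to\bar x$ and $r(y_j)/\|y_j-\bar x\|\to0$. We may assume that the unit vectors $v_j=(\bar x-y_j)/\|\bar x-y_j\|$ converge weakly to some $v$. Expanding the inequality that defines $\Omega$ gives

$$\langle v_j,f-\bar x\rangle\ge-\tfrac12\|y_j-\bar x\|\quad\text{for all }f\in F.\tag{3.3}$$

Hence $v\in D(F,\bar x)^o=A(\bar x)$. By (2.1),

$$\langle v,v_j\rangle\le M_v\,r(y_j)/\|y_j-\bar x\|\to0,$$

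so $v=0$.

Choose $z$ and $\rho>0$ with $z+\rho(B\cap L)\subset F$. Taking the infimum over this ball in (3.3), we obtain

$$\rho\|P_Lv_j\|\le\langle v_j,z-\bar x\rangle+\tfrac12\|y_j-\bar x\|\to0 .$$

Lemma 3.1 gives $P_{L^\perp}v_j\to0$ as well. This contradicts $\|v_j\|=1$. □

**Theorem 3.1.** *Let $(x_k)$ be Fejér monotone with respect to $F$, with $r(x_k)\to0$, and let $\bar x$ be its weak limit.*

*(i) If $L$ is closed and $\sigma$ is LFM at some point of $F$, then $x_k\to\bar x$ in norm.*

*(ii) If $\operatorname{ri}F\ne\emptyset$ and $\sigma$ is LFM at $\bar x$, then $\|x_k-\bar x\|\le\mu\,r(x_k)$ for all large $k$, where $\mu$ depends only on $\sigma$ and $\bar x$. If (2.2) also holds, there is $q<1$ such that*

$$\|x_{k+1}-\bar x\|\le q\,\|x_k-\bar x\|\quad\text{for all large }k .$$

*Proof.* (i) We have $P_L(x_k-\bar x)\to0$ by Lemma 3.2, and $P_{L^\perp}(x_k-\bar x)\to0$ by Lemma 3.1.

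(ii) By (i), $x_k\to\bar x$. Fejér monotonicity then places every $x_k$ in $\Omega$, and Lemma 3.3 gives the first claim. Enlarge $\mu$ so that $\mu^2>\gamma$. Then (2.2) with $f=\bar x$ gives the second claim, with $q^2=1-\gamma/\mu^2$. □

By Lemma 2.1, the theorem applies to both methods of Section 2.

A family of sets is *boundedly regular* if $d(y_j,F)\to0$ for every bounded sequence with $r(y_j)\to0$. The next example shows that Theorem 3.1 gives a linear rate in cases where even this property fails.

**Example 3.1.** Let $(e_i)$ be the usual basis of $\ell^2$. For a unit vector $u$, let $n(u)$ be the largest $i$ with $\langle u,e_i\rangle>1/2$, or $1$ if there is none. In $\ell^2\times\mathbb R$ consider

$$C_1=\{(x,\xi):\ n(u)\,\xi\ge\langle u,x\rangle-1\ \text{ whenever }\|u\|=1\},\qquad C_2=\ell^2\times\{0\}.$$

Their intersection $F$ is the unit ball of $C_2$, which is of type I. At $(u,0)$, with $\|u\|=1$, the cone $D(F,(u,0))^o$ is generated by $(-u,n(u))$ and $(0,\pm1)$. The first vector comes from $C_1$ and the others from $C_2$. At the remaining points of $F$ only $(0,\pm1)$ are needed. So $\sigma(C_1,C_2)$ is LFM, and alternating projections always converge linearly.

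On the other hand, $(2e_i,1/i)\in C_1$. Hence the points $(2e_i,0)$ have residual at most $1/i$ and lie at distance $1$ from $F$.

## 4 Sharpness of the Convergence Theorem

The examples are built in three steps. We find directions in which $F$ is thin, we draw a polygonal path along them, and we construct a system that makes the method follow the path.

Given $\bar x\in F$, put

$$s(a)=\sup_{f\in F}\langle a,\bar x-f\rangle\in[0,\infty].$$

This function is sublinear.

**Lemma 4.1.** *Let $\operatorname{ri}F=\emptyset$. There are a point $\bar x\in F$, an orthonormal sequence $(e_i)$ and vectors $a_i^+$, with $e_i$ and $a_i^+$ orthogonal to $D(F,\bar x)^o$, such that*

$$\|a_i^+-e_i\|+s(a_i^+)\to0 .$$

*If $F$ is of type III, they can be chosen together with vectors $a_i^-$, also orthogonal to $D(F,\bar x)^o$, such that $\|a_i^-+e_i\|+s(a_i^-)\to0$.*

*Proof.* Assume $0\in F$. Put $V=\operatorname{cl}L$ and $s_0(a)=\sup_{f\in F}\langle a,-f\rangle$. We first find $u_j^+\in V$ with

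$$u_j^+\rightharpoonup0,\qquad\|u_j^+\|\to1,\qquad s_0(u_j^+)\to0.\tag{4.1}$$

For type III we also find $u_j^-\in V$ with $u_j^++u_j^-\to0$ and $s_0(u_j^-)\to0$.

*Type II.* Let $E\subset L$ be finite. Choose $f_1=0,f_2,\dots,f_N\in F$ whose span contains $E$, and let $z$ be their barycenter. Since $z\notin\operatorname{ri}F$, for each $\delta>0$ there is $y\in L\setminus F$ with $\|y-z\|<\delta$. Separating $y$ from $F$ gives a unit vector $u\in L$ with $\langle u,f-z\rangle\ge-\delta$ on $F$.

The numbers $\langle u,f_i-z\rangle$ have sum zero, so they lie in $[-\delta,(N-1)\delta]$. As $f_1=0$, we get $|\langle u,f_i\rangle|\le N\delta$ and $s_0(u)\le N\delta$. Since $\delta$ is arbitrary, we can choose unit vectors $u_j^+\in L$ recursively, with $s_0(u_j^+)\le1/j$ and $|\langle u_j^+,u_i^+\rangle|\le1/j$ for $i<j$. They satisfy (4.1).

*Type III.* The closed convex set $G$ is not a neighborhood of $0$ in $V$, for otherwise $L=V$. By separation there are unit vectors $v_j\in V$ with

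$$\delta_j=\sup_{g\in G}\langle v_j,g\rangle\to0 .$$

Since $G$ spans a dense subspace of $V$, we have $v_j\rightharpoonup0$. Put $z_j^\pm=P_F(\mp v_j)$ and $u_j^\pm=z_j^\pm\pm v_j$. Then $z_j^\pm\in F_1$, and $\langle u_j^\pm,f-z_j^\pm\rangle\ge0$ on $F$. Therefore

$$0\le s_0(u_j^\pm)=-\langle u_j^\pm,z_j^\pm\rangle\le\delta_j-\|z_j^\pm\|^2 .$$

Thus $z_j^\pm\to0$, and the vectors $u_j^\pm$ have the required properties.

*Choice of $\bar x$.* Take a sequence $(f_n)$ in $F$ such that all the vectors just constructed lie in the closed span of the differences $f_n-f_l$. Let $\bar x=\sum\beta_nf_n$, where $\beta_n>0$, $\sum\beta_n=1$ and $\sum\beta_n\|f_n\|<\infty$. Then $\bar x\in F$.

If $a\in D(F,\bar x)^o$, the non-negative numbers $\langle a,f_n-\bar x\rangle$ have weighted sum zero. So they all vanish, and $a$ is orthogonal to every $u_j^\pm$. Moreover,

$$s(u_j^\pm)=s_0(u_j^\pm)+\langle u_j^\pm,\bar x\rangle\to0 .$$

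By (4.1), there is a subsequence $(a_i^\pm)$ of $(u_j^\pm)$ in which the $a_i^+$ are linearly independent and the projection of $a_i^+$ onto the span of its predecessors tends to zero. The Gram-Schmidt process applied to $(a_i^+)$ gives $(e_i)$. □

**Definition 4.1.** A *path to $F$* is a sequence $(p_k)_{k\ge0}$ that converges weakly to some $\bar x\in F$ and whose steps $d_k=p_k-p_{k-1}$ satisfy

$$\inf\big\{\langle d_k,y-p_k\rangle:\ y\in F\cup\{p_j:j>k\}\big\}>0\quad\text{for every }k\ge1.\tag{4.2}$$

The path is *tangential* if every $p_k-\bar x$ is orthogonal to $D(F,\bar x)^o$.

**Lemma 4.2.** *(i) If $\operatorname{ri}F=\emptyset$ and $0<\varepsilon_k\to0$, there is a tangential path with $\|p_k-\bar x\|\ge\varepsilon_k$ for all $k$.*

*(ii) If $F$ is of type III, there is a tangential path with $\inf_k\|p_k-\bar x\|>0$.*

*(iii) If $L^\perp$ is infinite dimensional, there is a path, not necessarily tangential, with $\inf_k\|p_k-\bar x\|>0$.*

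*Proof.* For (i) and (ii), take $\bar x$, $e_i$ and $a_i^\pm$ from Lemma 4.1. For (iii), take any $\bar x\in F$, an orthonormal sequence $(e_i)$ in $L^\perp$, and $a_i^\pm=\pm e_i$, so that $s(a_i^\pm)=0$. Translate so that $\bar x=0$.

We first build a model sequence $q_k\rightharpoonup0$, with steps $g_k=q_k-q_{k-1}$, such that

$$\langle g_k,y-q_k\rangle\ge\eta_k>0\quad\text{for }y\in\{0\}\cup\{q_j:j>k\}.\tag{4.3}$$

*Model for (i).* Enlarging the $\varepsilon_k$, we may assume that they decrease strictly. Put

$$\beta_k=2(\varepsilon_{k-1}^2-\varepsilon_k^2)^{1/2},\qquad g_k=\beta_k(e_k+e_{k+1}),\qquad q_k=-\sum_{j>k}g_j .$$

Then $\|q_k\|\ge2\varepsilon_k$, and (4.3) holds with $\eta_k=\beta_k\beta_{k+1}$. The steps have non-negative coordinates.

*Model for (ii) and (iii).* Join $e_i$ to $e_{i+1}$ by a quarter circle and divide it into $2^i$ equal arcs, for $i=1,2,\dots$. Let $y_0=e_1,y_1,\dots$ be the division points in order, and let $\theta_k$ be the angle between $y_{k-1}$ and $y_k$. Put

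$$R_0=1,\qquad R_k=R_{k-1}\cos^2\theta_k,\qquad q_k=R_ky_k .$$

Since $\sum\theta_k^2<\infty$, the radii decrease strictly to a positive limit. Clearly $q_k\rightharpoonup0$.

For $k\ge1$ write $y_k=\cos\phi\,e_i+\sin\phi\,e_{i+1}$ with $0<\phi\le\pi/2$, and let $z_k=-\sin\phi\,e_i+\cos\phi\,e_{i+1}$. Then $y_{k-1}=\cos\theta_k\,y_k-\sin\theta_k\,z_k$, so

$$g_k=\alpha_kz_k-\beta_ky_k,\qquad\alpha_k=R_{k-1}\sin\theta_k>0,\quad\beta_k=R_{k-1}(\cos\theta_k-\cos^2\theta_k)>0 .$$

Each $y$ in (4.3) satisfies $\langle z_k,y\rangle\ge0$ and $\|y\|\le R_{k+1}$. Hence (4.3) holds with $\eta_k=\beta_k(R_k-R_{k+1})$.

*From the model to $F$.* In both models, $g_k=\sum_ig_{ki}e_i$ is a finite sum, and each $e_i$ occurs in only finitely many $g_k$. Define

$$d_k=\sum_{g_{ki}>0}g_{ki}\,a_i^++\sum_{g_{ki}<0}|g_{ki}|\,a_i^- .$$

In case (i) only the $a_i^+$ are used. Let $\delta_i$ be the maximum of $\|a_i^\pm\mp e_i\|+s(a_i^\pm)$ over the signs in use, and put

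$$\tau_k=\sum_{j\ge k}\sum_i|g_{ji}|\,\delta_i,\qquad R=\sup_k\|q_k\|,\qquad \omega_k=\min\Big\{\frac1k,\ \frac{\eta_k}{6R+3},\ \frac{\|q_{k-1}\|}2\Big\}.$$

Passing to a subsequence of $(e_i,a_i^\pm)$ and relabeling does not change the numbers $g_{ki}$ and $\omega_k$, and it makes the $\delta_i$ as small as we wish. For each $i$, we require $\delta_i\sum_j|g_{ji}|\le2^{-i}\omega_k$ for the finitely many $k$ such that $e_i$ occurs in some $g_j$ with $j\ge k$. Then $\tau_k\le\omega_k$ for all $k$.

Now put

$$p_k=q_k-\sum_{j>k}(d_j-g_j).$$

Then $p_k-p_{k-1}=d_k$. The numbers $\|d_k-g_k\|$, $s(d_k)$ and $\|p_j-q_j\|$, for $j\ge k-1$, are all at most $\tau_k\le1$. For $f\in F$ we have $\langle d_k,f\rangle\ge-s(d_k)$. Comparing with (4.3), where $y=0$ is used for the points of $F$, we get

$$\langle d_k,y-p_k\rangle\ge\eta_k-(6R+2)\tau_k>0\quad\text{for }y\in F\cup\{p_j:j>k\}.$$

Also $p_k\rightharpoonup0$ and $\|p_k\|\ge\|q_k\|/2$. Finally, $p_k$ lies in the closed span of the $e_i$ and $a_i^\pm$, so the path is tangential in cases (i) and (ii). □

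**Lemma 4.3.** *Let $(p_k)$ be a path to $F$. For each of the following properties there is a system that has it, has solution set $F$, and has gradients of norm at most $1$.*

*(i) The only pure relaxation sequence starting at $p_0$ is $(p_k)$.*

*(ii) The sequence defined by $x_0=p_0$ and*

$$x_{n+1}=\operatorname*{argmin}_y\ \{r(y)^2+\|y-x_n\|^2\}\tag{4.4}$$

*runs through the segments $[p_{k-1},p_k]$ in order and has $(p_k)$ as a subsequence.*

*If the path is tangential, the system can be chosen to contain a positive multiple of each of its consequences. In particular, it is then FM.*

*Proof.* We begin with a step common to both parts. Let $\mathcal C$ be the set of inequalities that hold on $F$ and at $p_k$ for all large $k$. By weak convergence, $\mathcal C$ contains every $(a;b)$ valid on $F$ with $\langle a,\bar x\rangle>b$. By strict separation, its solution set is therefore $F$. If the path is tangential, $\mathcal C$ also contains the valid inequalities with $\langle a,\bar x\rangle=b$, because these hold with equality along the path.

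Suppose we have affine functions $\ell_k$, non-positive on $F$ and with gradients of norm at most $1$. Suppose also that $Z_k\subset[p_{k-1},p_k]$ are finite sets and that $\ell=\sup_k\ell_k$ is positive on $Z=\bigcup_kZ_k$. Each member of $\mathcal C$ is violated at only finitely many points of $Z$. Multiply it by a positive number so small that its gradient has norm at most $1$ and its violation is less than $\ell$ at each point of $Z$.

Let $\sigma$ consist of these multiples and of the inequalities $\ell_k\le0$. Its solution set is $F$, and $r=\ell$ on $Z$. It satisfies the last assertion of the lemma. It remains to choose $\ell_k$ and $Z_k$. Write $n_k=\|d_k\|>0$ and $u_k=d_k/n_k$.

(i) Take $Z_k=\{p_{k-1}\}$ and $\ell_k(x)=w_k\langle u_k,p_k-x\rangle$, with $0<w_k\le1$. Then $\ell_k(p_{k-1})>0$. By (4.2), $\ell_k\le0$ on $F$ and at $p_j$ for $j\ge k$. Choose the $w_j$ recursively, so small that $\ell_j(p_{k-1})<\ell_k(p_{k-1})$ whenever $k<j$. Then $\ell_k\le0$ is the unique most violated inequality at $p_{k-1}$, and the projection of $p_{k-1}$ onto it is $p_k$.

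(ii) Let $\Delta$ be the diameter of the path, and let $m_k>0$ be the infimum in (4.2) divided by $n_k$. Put $c_0=n_1$. Given $c_{k-1}>0$, consider for $h_k>0$ the numbers

$$w_k=\frac{c_{k-1}}{n_k+h_k},\qquad c_k=w_kh_k,\qquad N_k=\frac{\log(1+n_k/h_k)}{\log(1+w_k^2)} .$$

They depend continuously on $h_k$. As $h_k\downarrow0$, we have $c_k\to0$ and $N_k\to\infty$. So we can fix $h_k\le m_k$ such that $N_k$ is a positive integer and

$$c_k\,(1+\Delta/n_{k+1})\le c_{k-1}.\tag{4.5}$$

Then $(c_k)$ decreases, $w_1\le1$, and $w_{k+1}\le c_k/n_{k+1}\le c_0/\Delta\le1$. Define

$$\ell_k(x)=w_k\big(\langle u_k,p_k-x\rangle+h_k\big).$$

Thus $\ell_k(p_{k-1})=c_{k-1}$ and $\ell_k(p_k)=c_k$. Since $h_k\le m_k$, we have $\ell_k\le0$ on $F$ and at $p_j$ for $j>k$.

We claim that $\ell_j(p_i)\le c_i$ for all $i\ge0$ and $j\ge1$. For $j\le i+1$ this has just been seen. For $j\ge i+2$, (4.5) gives

$$\ell_j(p_i)\le c_{j-1}+w_j\Delta\le c_{j-1}(1+\Delta/n_j)\le c_{j-2}\le c_i .$$

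Since the functions are affine, it follows that $\ell=\ell_k>0$ on $[p_{k-1},p_k]$.

Let $Z_k$ consist of the points $p_k-\rho_\nu u_k$, where

$$\rho_\nu+h_k=(n_k+h_k)(1+w_k^2)^{-\nu},\qquad\nu=0,\dots,N_k .$$

The first of them is $p_{k-1}$ and the last is $p_k$. Let $x$ and $y$ be the points with indices $\nu-1$ and $\nu$. Since $r\ge\ell_k$ with equality at $y$, we have $-w_ku_k\in\partial r(y)$. Moreover,

$$x-y=-w_k^2(\rho_\nu+h_k)\,u_k=r(y)\,(-w_ku_k)\in\partial\big(\tfrac12r^2\big)(y).$$

This is the optimality condition for (4.4). So the sequence (4.4) lists the points of $Z_1,Z_2,\dots$ in order. □

The sequence (4.4) is the proximal sequence of $\frac12r^2$, so it is Fejér monotone with respect to $F$. It needs at least $k$ steps to reach $p_k$. Consequently,

$$x_k\rightharpoonup\bar x\qquad\text{and}\qquad\|x_k-\bar x\|\ge\|p_k-\bar x\|\quad\text{for all }k.\tag{4.6}$$

We can now state the main result. In it, $\bar x$ denotes the weak limit of the sequence considered.

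**Theorem 4.1.** *Let $F$ be a non-empty closed convex subset of $H$. Consider systems with bounded gradients and solution set $F$.*

*(I) If $F$ is of type I, every relaxation sequence of every LFM system converges linearly.*

*(II) If $F$ is of type II, every relaxation sequence of every LFM system converges in norm. For each positive sequence $\varepsilon_k\to0$, some FM system has a pure relaxation sequence with $\|x_k-\bar x\|\ge\varepsilon_k$ for all $k$.*

*(III) If $F$ is of type III, some FM system has a pure relaxation sequence with no norm convergent subsequence.*

*Proof.* The positive statements follow from Lemma 2.1 and Theorem 3.1. The negative ones follow from Lemma 4.2(i), (ii) and Lemma 4.3(i). In (III), a norm convergent subsequence would have limit $\bar x$, which is excluded by $\inf_k\|p_k-\bar x\|>0$. □

These examples exploit the scaling of the inequalities. The next theorem shows that the same behavior occurs for alternating projections, where there is no scaling to choose.

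**Theorem 4.2.** *Let $F$ be a non-empty closed convex subset of $H$.*

*(i) Suppose that $F=C_1\cap\dots\cap C_m$, where the $C_i$ are closed convex sets with the strong CHIP. Then cyclic projections converge linearly if $F$ is of type I, and in norm if $F$ is of type II.*

*(ii) Suppose that $F$ is of type II and lies in a closed hyperplane $C_2$, and let $0<\varepsilon_k\to0$. There is a closed convex set $C_1$ such that $C_1\cap C_2=F$, the system $\sigma(C_1,C_2)$ is FM, and some alternating projection sequence has $\|x_k-\bar x\|\ge\varepsilon_k$ for all $k$.*

*(iii) Suppose that $F$ is of type III and lies in a closed hyperplane $C_2$. There is a closed convex set $C_1$ such that $C_1\cap C_2=F$, the system $\sigma(C_1,C_2)$ is FM, and some alternating projection sequence has no norm convergent subsequence.*

*Proof.* Part (i) follows from Lemma 2.1 and Theorem 3.1.

For the other parts, translate and write $H=H_0\times\mathbb R$ with $C_2=H_0\times\{0\}$. Regard $F$ as a subset of $H_0$, which does not change its type. Take the tangential path of Lemma 4.2(i) or (ii) in $H_0$, and let $r$ be the residual given by Lemma 4.3(ii). Put

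$$C_1=\{(x,\xi):\xi\ge r(x)\}.$$

Then $C_1\cap C_2=F$. Since $r\ge0$, the projection of $(x_n,0)$ onto $C_1$ is $(x_{n+1},r(x_{n+1}))$, with $x_{n+1}$ given by (4.4). So alternating projections generate the sequence (4.4), and (4.6) gives the stated behavior.

It remains to check the FM property. Let $\langle a,x\rangle+\beta\xi\ge b$ hold on $F\times\{0\}$. By Lemma 4.3 there is $w>0$ with $r(x)\ge w(b-\langle a,x\rangle)$ for all $x$. Hence $\langle a,x\rangle+\xi/w\ge b$ holds on $C_1$. Also $(\beta-1/w)\xi\ge0$ holds on $C_2$. The given inequality is the sum of these two. □

The hypotheses on $F$ in Theorem 3.1 are thus necessary. We close the section with a class in which the LFM hypothesis is necessary too. For two subspaces, the following result is the slow half of a known dichotomy (Bauschke, Deutsch and Hundal (2009)).

**Theorem 4.3.** *Let $C_1,\dots,C_m$ be closed convex cones whose intersection $F$ is a linear subspace. If $\sigma(C_1,\dots,C_m)$ is not LFM, then for each positive sequence $\varepsilon_k\to0$ some cyclic projection sequence satisfies $x_k\rightharpoonup0$ and $\|x_k\|\ge\varepsilon_k$ for all $k$.*

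*Proof.* The residual is positively homogeneous and invariant under translations by $F$. Suppose that $r\ge c\|\cdot\|$ on $F^\perp$ for some $c>0$. Then every vector in $F^\perp\cap cB$ is a subgradient of $\sum_id(\cdot,C_i)$ at each point of $F$, and the sum rule gives the LFM property.

So there are unit vectors $v_j\in F^\perp$ with $r(v_j)\to0$. Their weak cluster points lie in $F\cap F^\perp$, whence $v_j\rightharpoonup0$.

The map $Q=P_{C_m}\cdots P_{C_1}$ is non-expansive and positively homogeneous, and $\|Qv-v\|\le m\,r(v)$. For $\lambda>0$, therefore,

$$\|Q^kx-\lambda v_j\|\le\|x-\lambda v_j\|+k\lambda m\,r(v_j).$$

Squaring gives

$$\|Q^kx\|\ge\langle Q^kx,v_j\rangle\ge\langle x,v_j\rangle-\frac{9}{2\lambda}-o(1)\quad\text{as }j\to\infty,$$

uniformly for $\|x\|\le3$, when $k$ and $\lambda$ are fixed.

By homogeneity we may assume that $\varepsilon_k\le1/2$ for all $k$. Choose $0=k_1<k_2<\cdots$ with $\varepsilon_k\le2^{-n}$ for $k\ge k_n$. The estimate above lets us choose a subsequence $(z_n)$ of $(v_j)$ such that

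$$\|Q^{k_{n+1}}x\|\ge\langle x,z_n\rangle-2^{-n}\ \text{ for }\|x\|\le3,\qquad|\langle z_n,z_l\rangle|\le2^{-n}/3\ \text{ for }l<n .$$

Let $x_0=3\sum_{n\ge1}2^{-n}z_n$. Then $\|x_0\|\le3$ and $\langle x_0,z_n\rangle\ge2\cdot2^{-n}$. For $k_n\le k<k_{n+1}$ we get

$$\|x_k\|\ge\|x_{k_{n+1}}\|\ge2^{-n}\ge\varepsilon_k .$$

Fejér monotonicity with respect to the subspace $F$ keeps $P_Fx_k$ constant, hence zero. So the weak limit is $0$. □

**Note.** For these cones, the weaker Abadie condition $\operatorname{cl}A(\bar x)=D(F,\bar x)^o$ always holds, by the bipolar theorem. It holds in particular in Hundal's example, where $F=\{0\}$. So in infinite dimension it cannot replace the LFM property in either part of Theorem 3.1.

## 5 An application to optimization theory

Let $\varphi$ be a proper lower semicontinuous convex function on $H$, with minimum value $0$ and set of minimizers $F\ne\emptyset$. For a fixed $\lambda>0$, a *proximal sequence* of $\varphi$ is defined by

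$$x_k-x_{k+1}\in\lambda\,\partial\varphi(x_{k+1}).$$

Such a sequence converges weakly, but not always in norm (Güler (1991)). It terminates when the minimum is weakly sharp, that is, when $\varphi\ge c\,d(\cdot,F)$ for some $c>0$ (Ferris (1991)).

Let $\sigma_\varphi$ be the system of all the inequalities $\ell\le0$, where $\ell$ is a continuous affine minorant of $\varphi$. Its residual is $\varphi$. It is LFM exactly when, at each $\bar x\in F$, the normal cone of $F$ equals $\operatorname{cone}\partial\varphi(\bar x)$. Weak sharpness implies this condition. The converse fails for the function $\max\{0,\sup_u(\langle u,x\rangle-1)/n(u)\}$ suggested by Example 3.1.

**Theorem 5.1.** *Let $\sigma_\varphi$ be LFM. If $L$ is closed, every proximal sequence of $\varphi$ converges in norm. If $\operatorname{ri}F\ne\emptyset$, every proximal sequence reaches $F$ in finitely many steps.*

*Proof.* For $f\in F$, the subgradient inequality gives

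$$\lambda\varphi(x_{k+1})\le\langle x_k-x_{k+1},x_{k+1}-f\rangle\le\tfrac12\big(\|x_k-f\|^2-\|x_{k+1}-f\|^2\big).$$

So the sequence is Fejér monotone and $\varphi(x_k)\to0$. Theorem 3.1(i) gives the first claim.

If $\operatorname{ri}F\ne\emptyset$, Theorem 3.1(ii) yields, for large $k$,

$$\|x_{k+1}-\bar x\|\le\mu\,\varphi(x_{k+1})\le\frac\mu\lambda\,\|x_k-x_{k+1}\|\,\|x_{k+1}-\bar x\| .$$

Since $\|x_k-x_{k+1}\|\to0$, this forces $x_{k+1}=\bar x$ for large $k$. □

Our last result identifies the solution sets that force norm convergence with no qualification at all.

**Theorem 5.2.** *For a non-empty closed convex set $F\subset H$, the following are equivalent:*

*(i) $L$ has finite codimension in $H$.*

*(ii) Every weakly convergent sequence that is Fejér monotone with respect to $F$ converges in norm.*

*(iii) For every continuous convex function whose set of minimizers is $F$, all proximal sequences converge in norm.*

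*(iv) For every convex function $\psi$ with $1$-Lipschitz gradient whose set of minimizers is $F$, all sequences $x_{k+1}=x_k-\nabla\psi(x_k)$ converge in norm.*

*Proof.* Assume (i), with $0\in F$, and let $E$ be a finite dimensional algebraic complement of $L$. The set $G+(E\cap B)$ is closed, convex, symmetric and absorbing, so it contains a ball $\rho B$. Since $L\cap E=\{0\}$, we get $L\cap\rho B\subset G$. As $G$ is a closed subset of $L$, it follows that $L$ is closed. Now (ii) follows from Lemma 3.2, because weak and norm convergence agree in the finite dimensional space $L^\perp$.

The sequences in (iii) and (iv) are orbits of firmly non-expansive maps with fixed point set $F$. They are therefore Fejér monotone and weakly convergent, so (ii) implies both statements.

Suppose that (i) fails. Then either $L$ is not closed or $L^\perp$ is infinite dimensional. Lemma 4.2(ii) or (iii) gives a path with $\inf_k\|p_k-\bar x\|>0$. Let $r$ be the Lipschitz residual given by Lemma 4.3(ii). By (4.6), the function $\frac12r^2$, whose set of minimizers is $F$, has a proximal sequence that does not converge in norm. So (iii) fails.

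The Moreau envelope $\psi$ of $\frac12r^2$ has the same minimizers and a $1$-Lipschitz gradient, and $x\mapsto x-\nabla\psi(x)$ is the proximal map in (4.4). So (iv) fails too. □

Comparing Theorems 4.1 and 5.2 shows what the LFM property contributes to norm convergence. Without it, the affine hull of the solution set must have finite codimension. With it, the affine hull need only be closed.
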